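\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\SSS}{\mathbb S}
\newcommand{\EE}{\mathbb E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\textbf{The Optimal Rank of Linear Encoders for DeepONets\\ in Inverse Medium Scattering}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A DeepONet for fixed-frequency inverse medium scattering sees the far-field pattern only through $m$ linear functionals. We determine, up to a logarithmic factor, the best accuracy that this permits in three dimensions. For contrasts in an $H^s$ ball with nonnegative imaginary part, the optimal error is $m^{-s/4}$, whereas the Born approximation allows $m^{-s/3}$. The nonlinear problem therefore needs polynomially more measurements than it has unknowns. The lower bound holds for exact data and in mean square under one fixed prior. It applies to every decoder and every linear encoder, including encoders that are random or fitted to the prior. The proof shows that multiple scattering turns exponentially weak fluctuations of the medium into noise on any $m$ functionals of the data. The spherical-harmonic encoder attains the rate.
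\end{abstract}

\section{Introduction}

A deep operator network (DeepONet) reduces its input function to finitely many numbers, processes them by a neural network, and expands the result in finitely many output functions \cite{LJP21,LMK22}. The first step is linear in all the usual constructions: point sensors, spectral coefficients and principal components. Information lost there cannot be recovered by enlarging the network.

Wu, Li and Lin \cite{WLL26} analyzed this architecture for the recovery of a contrast $q\in H^s(\RR^3)$ from its far-field pattern at one frequency. With $m$ spherical-harmonic coefficients and $p$ output functions, their bound contains the terms $m^{-\hat s/4}$ and $p^{-s/3}$, where $\hat s<s/(s+3)$ is the logarithmic stability exponent of \cite{HH01}. The denominator $3$ is the dimension of the medium, and $4$ is the dimension of $\SSS^2\times\SSS^2$. Since the data are overdetermined, one may hope that a better encoder, such as the covariance-spectral encoder also discussed in \cite{WLL26}, replaces $4$ by $3$.

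There is evidence for this hope. It is correct in the Born approximation (Remark~\ref{rem:born}). Finite-dimensional unknowns are stably determined by finitely many measurements \cite{AS22}, and Alberti, Poletti, Sanna and Santacesaria \cite{APSS26} proved that $2d+1$ exact random far-field values identify the members of a $d$-dimensional analytic class on which the full data are injective.

The closest earlier result points the other way. Wang and Liao \cite[Theorem 1.3]{WL26} consider real potentials, integer $s\ge2$, and $m$ point values of the near field with noise of size $\delta>0$. They bound the optimal worst-case error above by a multiple of $m^{-s/4}+|\log\delta|^{-s}$ and below by a multiple of $(m^{1/4}\log^2|\log\delta|)^{-s}$. The gap between the exponents $1/4$ and $1/3$ was thus found there, for noisy point sampling. This lower bound tends to zero with the noise, and for exact data their theorem leaves the range between $m^{-s/3}$ and $m^{-s/4}$ open. A worst-case bound for each fixed design also says nothing about random encoders, or about encoders fitted to the prior under which the error is measured.

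\subsection{Main contributions}

We construct one prior $\nu$ on the admissible class of \cite{WLL26} such that
\begin{equation}\label{eq:intro}
\left(\int\|\mathcal D(\mathcal E u_q^\infty)-q\|_{L^2}^2\,d\nu(q)\right)^{1/2}
\ge c\,m^{-s/4}(\log m)^{-17s-1}
\end{equation}
for every $m\ge2$, every linear encoder $\mathcal E$ of rank $m$, and every measurable decoder $\mathcal D$ (Theorem~\ref{thm:main}). The data are exact. The encoder may depend on $\nu$ and may use harmonics of arbitrarily high degree. We also prove the upper bound $Cm^{-s/4}$ for the spherical-harmonic encoder. The optimal DeepONet error is consequently $m^{-s/4}+p^{-s/3}$ up to a logarithmic factor (Theorem~\ref{thm:deeponet}). Accuracy $\varepsilon$ requires about $\varepsilon^{-3/s}$ output functions but $\varepsilon^{-4/s}$ input features.

The media drawn from $\nu$ consist of an oscillating core of Mandache's type \cite{Man01} inside infinitely many random shells. Wang and Liao also surround such a core by shells, two in their case, and adjust one of them to keep the measurements nearly constant. Our shells do not depend on the encoder, and they make the \emph{laws} of the encoded data with and without the core close in total variation. Two further ingredients make this possible. The first is a compression theorem: up to a part of small rank, any $m$-dimensional space of symmetric matrices is detected by a random block of side about $\sqrt m$. The second is an induction over the shells that removes all dependence on the degrees used by the encoder.

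\subsection{Mathematical setting and linear encoders}

Fix $k>0$, $s>3/2$ and $C_q>0$, write $B_R=\{x\in\RR^3:|x|<R\}$, and let
\[
\mathcal Q:=\{q\in H^s(\RR^3):\ \supp q\subset B_1,\ \|q\|_{H^s}\le C_q,\ \operatorname{Im}q\ge0\},
\]
with the topology of uniform convergence. For $q\in\mathcal Q$ and $\omega\in\SSS^2$, let $u_q(\cdot,\omega)$ solve $\Delta u+k^2(1+q)u=0$ with $u-e^{ikx\cdot\omega}$ outgoing \cite{CK19}. Its far-field pattern
\[
u_q^\infty(\hat x,\omega)=\frac{k^2}{4\pi}\int e^{-ik\hat x\cdot y}q(y)u_q(y,\omega)\,dy
\]
is smooth on $\SSS^2\times\SSS^2$. A \emph{linear encoder of rank $m$} is a continuous real-affine map $\mathcal E:C^\infty(\SSS^2\times\SSS^2)\to\RR^m$. This includes the spectral, covariance-spectral and sensor encoders of \cite{WLL26}. A \emph{DeepONet of ranks $(m,p)$} is a map $\mathcal R\circ\mathcal A\circ\mathcal E$, where $\mathcal A:\RR^m\to\RR^p$ is a ReLU network of any size and $\mathcal R:\RR^p\to L^2(B_1)$ is affine.

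Constants $c,C>0$ depend only on $k,s,C_q$ and may change from line to line. Gaussian variables are complex and circularly symmetric. We write $\TV(Y,Y')$ for the total variation distance between the laws of $Y$ and $Y'$.

Section~\ref{sec:framework} represents encoders by kernels and proves two general theorems. Section~\ref{sec:shells} applies them to random shells. The error bounds are derived in Section~\ref{sec:application}, and Section~\ref{sec:conclusion} records what remains open.

\section{Kernel framework for linear encoders}\label{sec:framework}

\subsection{Reduction to Helmholtz kernels}

Fix $q_*\in C_c^\infty(B_1)$ with $\operatorname{Im}q_*\ge0$, $\|q_*\|_{H^s}\le C_q/2$, and $q_*=i\gamma$ on $B_{1/2}$ for some $\gamma>0$. Fix $r_0<1/100$ so small that $\kappa:=r_0k\sqrt{1+i\gamma}$ satisfies $|\kappa|\le1/100$. We use contrasts
\begin{equation}\label{eq:qV}
q_V:=q_*+(r_0k)^{-2}V(\cdot/r_0),\qquad \supp V\subset\overline B_2,\quad \|V\|:=\|V\|_{H^s}\le c_0,
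\end{equation}
and call such complex functions $V$ \emph{potentials}. For small $c_0$ we have $q_V\in\mathcal Q$. Until Section~\ref{sec:application} we work in the variable $x/r_0$.

A \emph{solution} is a solution of $(\Delta+\kappa^2)u=0$. A \emph{kernel on $O$} is a bounded continuous function on $O\times O$ that is a solution in each variable. Let $G_V$ be the outgoing Green function of the rescaled medium $q_V$, and put $\Gamma(x,y)=e^{i\kappa|x-y|}/(4\pi|x-y|)$. The function $G_V$ is symmetric. On $B_{20}\times B_{20}$ the difference $G_0-\Gamma$ is bounded, and $|G_V-G_0|\le C\|V\|$ by the resolvent identity. Hence $G_V-\Gamma$ is a kernel, bounded by $C$, on every open subset of $B_{20}$ where $V$ vanishes. We decrease $c_0$ so that the operators $G_Vb$ and $\Gamma b$ have norm at most $1/2$ on $L^\infty(B_{20})$ for all potentials $V,b$.

Given a background potential $V$, a kernel $A$ on $O$, and a potential $b$ supported in $\overline O$, define
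\[
T_b:=(I-G_Vb)^{-1},\qquad A^b:=(T_b\otimes T_b)A,\qquad
F_A^V(b):=\int b(x)\,[(I\otimes T_b)A](x,x)\,dx .
\]
We omit $V$ when it is understood. The operator $bT_b$ is symmetric, so $F_A$ depends only on the symmetric part of $A$. The identity $(b+b')T_{b+b'}-bT_b=T_b^{\top}b'T_{b+b'}$ and the resolvent identity give
\begin{equation}\label{eq:compose}
F_A^V(b+b')=F_A^V(b)+F_{A^b}^{V+b}(b'),\qquad A^{b+b'}=(A^b)^{b'},
\end{equation}
where the last superscript refers to the background $V+b$.

Up to constants, the components of an encoder are real parts of continuous complex-linear functionals $\ell_1,\dots,\ell_m$. By reciprocity,
\[
(u_{q_V}^\infty-u_{q_*}^\infty)(\hat x,\omega)=\frac{r_0}{4\pi}\int u_*(\cdot,-\hat x)\,V\,T_Vu_*(\cdot,\omega),
\qquad u_*(x,\omega):=u_{q_*}(r_0x,\omega),
\]
with background $0$. Let $W$ be the span of the symmetric parts of the kernels $\ell_i[u_*(x,-\hat x)u_*(y,\omega)]$. Then
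\begin{equation}\label{eq:W}
\dim W\le m,\qquad \mathcal Eu_{q_V}^\infty\ \text{ is a real-affine function of }\ (F_A^0(V))_{A\in W}.
\end{equation}
We use nothing about $W$ except that it is a space of symmetric kernels on $B_{20}$ of dimension at most $m$.

\paragraph{Expansions.} Let $Y_\alpha$ be the standard spherical harmonics, and let $|\alpha|$ denote the degree. Solutions in a ball have expansions $u=\sum u_\alpha e_\alpha$, where $e_\alpha=\phi_{|\alpha|}(|x|)|x|^{|\alpha|}Y_\alpha(x/|x|)$ and $\phi_l(\rho)=(2l+1)!!\,j_l(\kappa\rho)/(\kappa\rho)^l$. The power series shows that $|\phi_l-1|\le1/2$ for $\rho\le100$. Put
\[
\|u\|_R^2:=\sum|u_\alpha|^2R^{2|\alpha|},\qquad \|A\|_R^2:=\sum|A_{\alpha\beta}|^2R^{2|\alpha|+2|\beta|},
\]
and let $\mathcal S_n$ be the span of the $e_\alpha$ with $|\alpha|\le n$. For $0<\delta\le R$, Parseval's identity and Cauchy--Schwarz give
\begin{equation}\label{eq:norms}
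c\|u\|_R\le\sup_{|x|=R}|u|,\qquad \sup_{B_R}|u|\le\frac{CR}{\delta}\|u\|_{R+\delta},\qquad
\sup_{B_R}|u|\le C(n+1)\|u\|_R\quad(u\in\mathcal S_n).
\end{equation}
The same bounds hold for kernels, with the factors squared.

\paragraph{Propagation of smallness.} From now on $P$ is a sufficiently large parameter, and
\[
h:=1/P,\qquad\lambda:=\log P .
\]
Let $O$ be a ball or spherical shell and $O'\subset O$ a compact set, the pair having a fixed shape up to translation and dilation. If $u$ is a solution in $O\subset B_{20}$ with $|u|\le1$, and $B\subset O'$ is a ball of radius at least $P^{-4}$, then
\begin{equation}\label{eq:PS}
\sup_{O'}|u|\le C\Bigl(\sup_B|u|\Bigr)^{c/\lambda}.
\end{equation}
Indeed, $\log\|u\|_R$ is convex in $\log R$ for expansions about any center. With \eqref{eq:norms}, this passes from $B$ to a concentric ball of size comparable to $O$, with exponent $c/\lambda$. A chain of boundedly many such balls then covers $O'$. We also use the standard fact that a solution bounded by $1$ in a ball of radius $\rho$ extends holomorphically, with bound $C$, to the concentric complex ball of radius $c\rho$.

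\subsection{Random layers as a source of noise}

A \emph{shell} is a set $\Omega=\{R^-<|x|<R^+\}$ with $R^-\ge1/2$ and $R^-+30h\le R^+\le2$. Put $\Omega^\circ:=\{R^-+10h\le|x|\le R^+-10h\}$. We measure a kernel near the diagonal by
\[
[A]_\Omega:=\sup_{y\in\Omega^\circ}\ \sup_{B(y,h)\times B(y,h)}|A| .
\]
Let $X$ be the closure of $C_c^\infty(\Omega)$ in $H^{s+2}(\RR^3)$. Let $\xi,\xi'$ be independent series in an orthonormal basis of $X$ with independent standard Gaussian coefficients. The embedding $X\to H^s$ is Hilbert--Schmidt, uniformly in $\Omega\subset B_2$, so $\EE\|\xi\|^2\le C$. A \emph{layer of amplitude $t$ on $\Omega$} is the random potential
\[
b:=t^8\xi+t^{20}\xi',\qquad\text{replaced by $0$ if its norm exceeds $t$.}
\]
The next theorem says that a layer hides small changes in all functionals whose kernels are visible near the diagonal. It is in the spirit of the total variation estimates for nondegenerate Gaussian functionals in \cite{BC14}.

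\begin{theorem}[A random layer acts as noise]\label{thm:noise}
Let the background vanish on a shell $\Omega$, and let $A_1,\dots,A_D$, $D\le P$, be symmetric kernels on $\Omega$. Put $A_z=\sum z_iA_i$ and $F=(F_{A_i})_{i\le D}$. Suppose that, for some $\Lambda\ge\lambda$,
\begin{equation}\label{eq:visible}
\sup_{\Omega\times\Omega}|A_z|\le e^{\Lambda}|z|,\qquad [A_z]_\Omega\ge e^{-\Lambda}|z|,\qquad z\in\CC^D .
\end{equation}
Let $b$ be a layer on $\Omega$ of amplitude $t\le e^{-\Lambda\lambda^3}$. Let $f$ be holomorphic on the set of potentials supported in $\overline\Omega$ with norm less than $c_0/4$, and assume $|f-F|\le t^{37}$ there. Then
\[
\TV(f(b),F(b))\le t/2,\qquad \TV(F(b)+t^{38}\Xi,F(b))\le t,
\]
where $\Xi$ is an independent standard Gaussian vector in $\CC^D$.
\end{theorem}

\begin{proof}
The map $F$ is holomorphic and bounded by $Ce^\Lambda$. Its first three derivatives are therefore bounded by $1/t$ on the ball of radius $c_0/8$.

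We first show that the derivative of $F$ at $t^8\xi$ is onto. Fix a unit vector $z$. On the event $\|\xi\|\le1/t$, whose complement has probability at most $Ct^2$,
\[
\|F_{A_z}'(t^8\xi)-F_{A_z}'(0)-t^8H_z\xi\|_{X^*}\le t^{13},\qquad
\langle H_z\psi,\varphi\rangle:=2\iint\varphi(x)\psi(y)A_z(x,y)G_V(x,y)\,dx\,dy .
\]
By Lemma~\ref{lem:hessian} below, applied to $e^{-\Lambda}A_z$, we have $\|H_z\psi\|_{X^*}\ge t\|\psi\|_X$ on a subspace of $X$ of dimension $4D$. Condition on the part of $\xi$ orthogonal to this subspace. The inequality $\|F_{A_z}'(0)+t^8H_z\xi\|_{X^*}\le3t^{13}$ then confines the remaining part to a set of diameter at most $6t^4$, so it has probability at most $(6t^4)^{8D}$. The unit sphere has a $t^{14}$-net with at most $(3t^{-14})^{2D}$ points, and $z\mapsto F_{A_z}'(t^8\xi)$ is $t^{-1}$-Lipschitz. A union bound shows that, with probability at least $1-Ct^2$,
\begin{equation}\label{eq:onto}
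\|\xi\|\le1/t\quad\text{and}\quad\|F_{A_z}'(t^8\xi)\|_{X^*}\ge t^{13}|z|\quad\text{for all }z .
\end{equation}

Fix such a $\xi$, let $\mathcal L=F'(t^8\xi)$, and let $E$ be the orthogonal complement of $\ker\mathcal L$ in $X$. Then $\mathcal L:E\to\CC^D$ has an inverse of norm at most $t^{-13}$. Write $\xi'=w+\xi''$, where $w$ is standard Gaussian in $E$, $\xi''$ is independent of $w$, and $\mathcal L\xi''=0$. Discarding probability $Ct^2$, fix $\xi''$ with $\|\xi''\|\le1/t$. By Taylor's formula, the map
\[
g(w):=t^{-20}\mathcal L^{-1}\bigl(f(b)-F(t^8\xi)\bigr)
\]
is holomorphic and satisfies $|g(w)-w|\le10t^4$ for $|w|\le2/t$. On the ball $|w|\le1/t$, Cauchy's estimate gives $\|g'-I\|\le10t^5$. Thus $g$ is injective on this ball, its real Jacobian is $1+O(Dt^5)$, and $|g(w)|^2-|w|^2=O(t^3)$. The complement of the ball has probability at most $Dt^2$. A change of variables yields $\TV(g(w),w)\le CDt^2$.

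Conditionally on $\xi$, the law of $f(b)$ is therefore within $CDt^2$ of the law of $F(t^8\xi)+t^{20}\mathcal Lw$, which does not depend on $f$. Since $CDt^2\le t/2$, the first assertion follows. For the second, condition on $\Xi$ and take $f=F+t^{38}\Xi$. This is allowed unless $|\Xi|>1/t$, an event of probability at most $Dt^2$.
\end{proof}

The proof used the following lemma, in which the singularity of the Green function gives the double-scattering term a large rank. The change of sign of $|x-y|$ along a line is also used in \cite[Section 2.3]{WL26}, for phase recovery.

\begin{lemma}[Rank of the double-scattering term]\label{lem:hessian}
Let $V$ vanish on a shell $\Omega$, and let $A$ be a kernel on $\Omega$ with $|A|\le1$ and $[A]_\Omega\ge e^{-2\Lambda}$, where $\Lambda\ge\lambda$. For each $n\le4P$, the operator $X\to X^*$ with integral kernel $AG_V$ is bounded below by $e^{-C\Lambda\lambda^2}$ on a subspace of dimension $n$.
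\end{lemma}

\begin{proof}
Choose $B=B(y,h)$ with $y\in\Omega^\circ$, and $x_0\in B$, such that $\sup_B|A(x_0,\cdot)|\ge e^{-3\Lambda}$. Inside $B$ choose $n$ balls of radius $\rho=P^{-3}$ at mutual distances at least $\rho$. By \eqref{eq:PS}, the $j$th ball contains a point $y_j$ with $|A(x_0,y_j)|\ge e^{-C\Lambda\lambda}$. Put $\rho'=c\rho$ with $c$ small. A second application of \eqref{eq:PS} gives
\begin{equation}\label{eq:nearyj}
\sup_{B(y_j,\rho')}|A(\cdot,y_j)|\ge e^{-C\Lambda\lambda^2}.
\end{equation}
Let $w=\sum a_jA(\cdot,y_j)G_V(\cdot,y_j)$, where $\max|a_j|=|a_i|=1$, and let $\eta$ be the supremum of $|w|$ over $\rho'\le|x-y_i|\le2\rho'$. Near $y_i$ we have $w=a_iA(\cdot,y_i)\Gamma(\cdot,y_i)+w_1$, where $w_1$ is a sum of $n$ products of two solutions, each bounded by $C/\rho$ in $B(y_i,\rho/2)$. For $\theta\in\SSS^2$, the functions
\[
g_\pm(\sigma):=\pm\frac{a_i}{4\pi}A(y_i+\sigma\theta,y_i)e^{\pm i\kappa\sigma}+\sigma w_1(y_i+\sigma\theta)
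\]
are therefore holomorphic and bounded by $P^C$ for $|\sigma|<4\rho'$. For $\pm\sigma>0$ we have $g_\pm(\sigma)=\sigma w(y_i+\sigma\theta)$, so $|g_\pm|\le\eta$ on $\pm[\rho',2\rho']$. The two-constants theorem gives $|g_\pm|\le P^C\eta^c$ for $|\sigma|\le\rho'$. Since
\[
g_+(\sigma)-g_-(\sigma)=\frac{a_i}{2\pi}A(y_i+\sigma\theta,y_i)\cos\kappa\sigma,
\]
\eqref{eq:nearyj} implies $\eta\ge\eta_0:=e^{-C\Lambda\lambda^2}$.

The gradient of $AG_V$ is at most $P^C$ at pairs of points of $B(y,2h)$ that are at least $\rho'/2$ apart. We may thus replace the point masses at the $y_j$, and at a point where $|w|=\eta$, by mollifiers of width $\eta_0P^{-C}$, with an error of at most $\eta_0/2$. These mollifiers have $X$-norm at most $e^{C\Lambda\lambda^2}$. Those at the $y_j$ span the required subspace.
\end{proof}

\subsection{Compression of matrix spaces}

Condition \eqref{eq:visible} can fail badly for $W$ itself. For example, products of complex exponential solutions are exponentially larger away from the diagonal than near it. An outer layer will repair this by mixing the waves, and the next theorem measures how much mixing is needed.

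Matrices carry the Frobenius norm. For a space $U$ of vectors or functions, let $\mathcal K(U)$ be the set of finite sums $\sum(u_i\otimes v_i+v_i\otimes u_i)$ with $u_i\in U$ and $v_i$ arbitrary. The first step of the proof is a regularized form of the scaling method of Kempf--Ness and Gurvits \cite{KN79,Gur04}.

\begin{theorem}[Two-sided compression]\label{thm:matrix}
Let $\mathcal W$ be a space of complex symmetric $N\times N$ matrices of dimension at most $m$. Let $d\ge\sqrt m$, $J\ge1$ and $K\ge23dJ$ be integers, and let $0<\tau\le1/10$. There is a subspace $U\subset\CC^N$ with $\dim U\le21Jm/d$ and the following property. Let $\Phi^0\in\CC^{K\times N}$ satisfy $\|\Phi^0\|\le1/\tau$, and let $\Phi=\Phi^0+\tau\Xi$ with $\Xi$ standard Gaussian. With probability at least $1-me^{-cJ}-2NK\tau^2$,
\begin{equation}\label{eq:matrix}
\dist(A,\mathcal K(U))\le\tau^J\|A\|+\tau^{-10J}\|\Phi A\Phi^\top\|\qquad\text{for all }A\in\mathcal W .
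\end{equation}
\end{theorem}

\begin{proof}
\textbf{Scaling.} Put $\epsilon=\tau^{20J}$. For Hermitian $S$ with $0<S\le I$, write $\widetilde A=S^{1/2}A(S^{1/2})^\top$. Let $\mathcal G(S)$ be the matrix, in an orthonormal basis of $\mathcal W$, of the form
\[
\|\widetilde A\|^2+\epsilon^2\|A\|^2=\tr(SAS^\top A^*)+\epsilon^2\|A\|^2 .
\]
Since $\epsilon^2I\le\mathcal G(S)\le2I$, the function $\log\det\mathcal G(S)-d\log\det S$ has a minimizer $S$. Comparison with $I$ gives $-d\log\det S\le m\log(2/\epsilon^2)$. Let $U$ be spanned by the eigenvectors of $S$ with eigenvalue less than $\tau^2$. Then
\begin{equation}\label{eq:U}
\dim U\le21Jm/d\le21dJ,\qquad\dist(A,\mathcal K(U))\le\tau^{-2}\|\widetilde A\| .
\end{equation}
Let $A_i$ be a basis of $\mathcal W$ that is orthonormal for the above form and orthogonal for the Frobenius product. For a unit vector $v$, the matrices $S^{1/2}(I-\sigma vv^*)S^{1/2}$, $0\le\sigma<1$, are competitors. Differentiating at $\sigma=0$ gives $2\sum_i\|v^*\widetilde A_i\|^2\le d$.

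Let $\mathcal W_0$ be spanned by the $A_i$ with $\|\widetilde A_i\|^2\ge1/2$, and $\mathcal W_1$ by the others. Then $\|\widetilde A\|\le\epsilon\|A\|$ on $\mathcal W_1$, and every orthonormal system $(Q_i)$ in $Z_0:=\{\widetilde A:A\in\mathcal W_0\}$ satisfies
\begin{equation}\label{eq:incoherent}
\sum_iQ_iQ_i^*\le dI .
\end{equation}

\textbf{One block.} Let $Q_1,\dots,Q_D$ be an orthonormal basis of a subspace $Z\subset Z_0$. Let $X,Y$ be independent standard Gaussian $d\times N$ matrices, and let $\mathcal M$ be the Gram matrix of the $d^{-1}XQ_iY^\top$. Then $\EE\tr\mathcal M=D$, and Wick's formula gives
\[
\EE|\mathcal M_{ij}|^2=\delta_{ij}+d^{-1}\|Q_j^*Q_i\|^2+d^{-1}\|Q_iQ_j^*\|^2+d^{-2}.
\]
By \eqref{eq:incoherent}, the symmetry of the $Q_i$, and $D\le d^2$, we get $\EE\tr\mathcal M^2\le4D$. By the Paley--Zygmund inequality, the expected proportion of eigenvalues of $\mathcal M$ that are at least $1/2$ is at least $1/16$. This proportion is therefore at least $1/32$ with probability at least $1/32$.

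For fixed $X^0,Y^0$, consider the four maps $Q\mapsto(X^0\pm\tau X)Q(Y^0\pm\tau Y)^\top$ on $Z$. Their signed sum is $Q\mapsto4\tau^2XQY^\top$. On the event just described, the min-max principle shows that one of the four has at least $D/128$ singular values that are at least $\tau^2/2$. The four maps have the same law, so each has this property with probability at least $1/128$.

\textbf{Iteration.} Write $\Xi=\Xi_1S^{1/2}+\Xi_2(I-S)^{1/2}$ with independent standard Gaussian $\Xi_1,\Xi_2$. Both have norm at most $1/\tau$ except with probability $2NK\tau^2$. Fix such a $\Xi_2$ and put $\Phi^1=\Phi^0+\tau\Xi_2(I-S)^{1/2}$. Multiplication on the left by a unitary matrix changes neither $\|\Phi A\Phi^\top\|$ nor the law of $\Xi_1$. We may thus assume that the first $2dJ$ rows of $\Phi^1$ annihilate $U$. The corresponding rows of $\Phi$ form blocks
\[
(X_j^0+\tau X_j)S^{1/2},\qquad(Y_j^0+\tau Y_j)S^{1/2},\qquad 1\le j\le J,
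\]
with $\|X_j^0\|,\|Y_j^0\|\le2\tau^{-2}$ and independent standard Gaussian $X_j,Y_j$. Put $L_jQ=(X_j^0+\tau X_j)Q(Y_j^0+\tau Y_j)^\top$. Then $L_j\widetilde A$ is a block of $\Phi A\Phi^\top$, and $L_j$ has operator norm at most $\tau^{-5}$ when $\|\Xi_1\|\le1/\tau$.

Let $Z_j$ be spanned by the right singular vectors of $L_j|_{Z_{j-1}}$ with singular value less than $\tau^2/2$. The one-block estimate gives $\EE\dim Z_J\le m(1-2^{-14})^J$, so $Z_J=0$ except with probability $me^{-cJ}$. In that case write $Q\in Z_0$ as $\sum Q^{(j)}$ with $Q^{(j)}\in Z_{j-1}\ominus Z_j$. Since $L_jQ^{(j)}$ is orthogonal to $L_jZ_j$,
\[
\tfrac12\tau^2\|Q^{(j)}\|\le\|L_jQ\|+\tau^{-5}\sum_{i<j}\|Q^{(i)}\| .
\]
Induction gives $\|Q\|\le\tau^{-8J}\max_j\|L_jQ\|$. Splitting $A$ along $\mathcal W_0\oplus\mathcal W_1$, we obtain
\[
\|\widetilde A\|\le\tau^{-8J}\bigl(\|\Phi A\Phi^\top\|+\tau^{-5}\epsilon\|A\|\bigr)+\epsilon\|A\| .
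\]
Together with \eqref{eq:U}, this proves \eqref{eq:matrix}.
\end{proof}

\section{Estimates for random shells}\label{sec:shells}

This section shows that every $W$ becomes visible near the diagonal after passing through a sequence of layers that does not depend on $W$. We begin with the low-rank kernels left over by Theorem~\ref{thm:matrix}.

\begin{lemma}[Low-rank kernels]\label{lem:lowrank}
Let $U$ be a space of bounded continuous functions on a shell $\Omega$, with $\dim U\le P$. Suppose that $0<\sigma\le1$ and $\sup_{B(y,h/4)}|u|\ge\sigma\sup_\Omega|u|$ for all $u\in U$ and $y\in\Omega^\circ$. Then every continuous $A\in\mathcal K(U)$ satisfies
\[
\sup_{\Omega^\circ\times\Omega^\circ}|A|\le CP^3\sigma^{-2}[A]_\Omega .
\]
\end{lemma}

\begin{proof}
An Auerbach basis and the Hahn--Banach theorem give projections $\Pi_y$ onto $U$ with $\sup_\Omega|\Pi_yv|\le(P/\sigma)\sup_{B(y,h/4)}|v|$. Put $A_{y,x}=(\Pi_y\otimes\Pi_x)A$. The tensor product of two operators that annihilate $U$ annihilates $A$. Applying this to $(I-\Pi_y)\otimes(I-\Pi_x)$ and evaluating at $(x,y)$ gives
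\[
|A(x,y)|\le2(P/\sigma)[A]_\Omega+\sup|A_{y,x}| .
\]
Applying it to $(\Pi_y-\Pi_z)\otimes(\Pi_x-\Pi_z)$ gives $A_{y,x}=A_{y,z}+A_{z,x}-A_{z,z}$. If $|y-z|\le h/2$, then $\sup|A_{y,z}|\le(P/\sigma)^2[A]_\Omega$. Now join $y$ to $x$ in $\Omega^\circ$ by $O(P)$ such steps.
\end{proof}

\subsection{Transmission through one shell}

Let $3/2\le R\le2$ and $\Omega=\{R-30h<|x|<R\}$. Let $n,r\ge1$, $N=(n+1)^2$ and $K=(r+1)^2$, and identify $(\mathcal S_n,\|\cdot\|_R)$ with $\CC^N$. For $|x_0|\le R-40h$, let $\mu_\alpha(u)$ be the coefficient of $e_\alpha(\cdot-x_0)$ in the expansion of $u$ about $x_0$. For $|\alpha|\le r$, it is given by a measure of mass at most $P^{Cr}$ on the sphere $|x-x_0|=h/10$. The \emph{transfer matrix} of a potential $b$ supported in $\overline\Omega$ is
\[
\Phi_{x_0}(b)\in\CC^{K\times N},\qquad \Phi_{x_0}(b)u:=(\mu_\alpha(T_bu))_{|\alpha|\le r}.
\]

\begin{theorem}[Randomization of the transfer matrix]\label{thm:shell}
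Suppose that $NK\le P$, that the background $V$ vanishes on $B_R$, and that $\|V\|\le e^{-r\lambda^3}$. Let $b$ be a layer on $\Omega$ of amplitude $t\le e^{-r\lambda^6}$, and put $\tau=t^{38}$. Then $\|\Phi_{x_0}(b)\|\le1/\tau$, and for an independent standard Gaussian matrix $\Xi$,
\[
\TV\bigl(\Phi_{x_0}(b)+\tau\Xi,\ \Phi_{x_0}(b)\bigr)\le t .
\]
\end{theorem}

\begin{proof}
The norm is at most $P^{Cr}\le1/\tau$. Put $g_\alpha(x)=\mu_\alpha(G_V(\cdot,x))$. Then $|g_\alpha|\le P^{Cr}$ on $B_{20}\setminus B(x_0,h)$, and $\mu_\alpha(T_bv)=\mu_\alpha(v)+\int g_\alpha\,b\,T_bv$. Up to a constant, $\Phi_{x_0}$ is therefore the map $F$ of Theorem~\ref{thm:noise} for the kernels
\[
A_z=\tfrac12\sum_{|\alpha|\le r}(g_\alpha\otimes v_\alpha+v_\alpha\otimes g_\alpha),\qquad z=(v_\alpha)\in\mathcal S_n^K .
\]
It suffices to verify \eqref{eq:visible} with $\Lambda=r\lambda^3$. The upper bound is clear.

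Let $\chi\in C_c^\infty(B_{20})$ equal $1$ on $B(x_0,h)$ and satisfy $\chi V=0$. Put $\varphi_\beta=(\Delta+\kappa^2)(\chi e_\beta(\cdot-x_0))$, which is supported in $\supp\nabla\chi$. Since $G_V\varphi_\beta=-\chi e_\beta(\cdot-x_0)$,
\begin{equation}\label{eq:green}
\int g_\alpha\varphi_\beta=-\delta_{\alpha\beta},\qquad\int v\varphi_\beta=0\quad(v\in\mathcal S_n).
\end{equation}
Take $\chi$ radial with $\supp\nabla\chi\subset\Omega^\circ$. Then $\int A_z(x,y)\varphi_\beta(x)\,dx=-v_\beta(y)/2$. As $nh\le1$, the norms $\|\cdot\|_{R-10h}$ and $\|\cdot\|_R$ are comparable on $\mathcal S_n$. Hence
\begin{equation}\label{eq:Azlarge}
\sup_{\Omega^\circ\times\Omega^\circ}|A_z|\ge P^{-Cr}|z| .
\end{equation}

Next let $g=\sum a_\alpha g_\alpha$ with $|a|=1$, let $y\in\Omega^\circ$, and put $\delta=|y-x_0|\ge20h$. Suppose first that $V=0$. Formula \eqref{eq:green}, with a cutoff centered at $x_0$, shows that $|g|\ge P^{-Cr}$ somewhere in $\delta/2\le|x-x_0|\le\delta$. Applying \eqref{eq:PS} in $\delta/4<|x-x_0|<2\delta$, we obtain
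\[
\sup_{B(y,h/4)}|g|\ge e^{-Cr\lambda^2}.
\]
This persists for the given $V$, which changes $g$ by at most $P^{Cr}\|V\|$. Lemma~\ref{lem:lowrank} for the span of the $g_\alpha$, together with \eqref{eq:Azlarge}, gives $[A_z]_\Omega\ge e^{-Cr\lambda^2}|z|\ge e^{-\Lambda}|z|$.
\end{proof}

We can now apply Theorem~\ref{thm:matrix} with $\Phi^0=\Phi_0(b)$, conditionally on $b$. The space $U$ does not depend on $\Phi^0$, so \eqref{eq:matrix} is a property of the matrix $\Phi$ alone. By Theorem~\ref{thm:shell}, it holds for $\Phi_0(b)$ itself at an additional cost $t$ in probability. The entries of $\Phi_0(b)A\Phi_0(b)^\top$ are expansion coefficients of $A^b$. Thus, for a space $\mathcal W\subset\mathcal S_n\otimes\mathcal S_n$ and parameters $d,J$ as in Theorem~\ref{thm:matrix}, with probability at least $1-me^{-cJ}-2t$,
\begin{equation}\label{eq:transfer}
\min_{A'\in\mathcal K(U)\cap(\mathcal S_n\otimes\mathcal S_n)}\|A-A'\|_R\le\tau^J\|A\|_R+\tau^{-10J}\|A^b\|_1\qquad(A\in\mathcal W).
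\end{equation}

\subsection{Removal of high degrees}

The estimates so far involve the logarithm of the degree $n$. With exact data an encoder can exploit degrees that are arbitrarily large compared with $m$. We remove them one dyadic scale at a time.

To each large integer $j$ attach the parameters
\begin{equation}\label{eq:parameters}
M=2^j,\qquad P=M^8,\qquad n=M^3,\qquad J=\lceil\lambda^2\rceil,\qquad R_j=2-2/M,\qquad R=R_j-1/M .
\end{equation}
The shell $\Omega_j=\{R-30h<|x|<R\}$ lies strictly between the radii $R_{j-1}$ and $R_j$. Let $b_j$ be independent layers on $\Omega_j$ of amplitude $e^{-\sqrt M}$, and put $V_j=\sum_{i>j}b_i$. Then $V_j$ vanishes near $\overline B_{R_j}$ and $\|V_j\|\le e^{-\sqrt M}$. Let $W_j=\{A^{V_j}:A\in W\}$, formed with background $0$, and let $\mathcal I_j$ be the event
\[
\|A\|_{R_j}\le e^M\|A\|_1\qquad\text{for all }A\in W_j .
\]
Write $A_n$ for the truncation of $A$ to $\mathcal S_n\otimes\mathcal S_n$. On $\mathcal I_j$ we have $\|A-A_n\|_{R+1/(2M)}\le e^{M-M^2/4}\|A\|_1$. By \eqref{eq:norms}, every $A\in W_j$ then satisfies
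\begin{equation}\label{eq:truncate}
\sup_{B_R\times B_R}|A-A_n|\le e^{-M}\|A_n\|_R,\qquad\sup_{B_R\times B_R}|A|\le P\|A_n\|_R .
\end{equation}

\begin{theorem}[Degree reduction]\label{thm:degree}
If $\dim W\le m$, $m$ is sufficiently large, and $2^j\ge m^2$, then $\mathcal I_j$ has probability at least $1-2^{-j}$.
\end{theorem}

\begin{proof}
Fix $V_j$ in $\mathcal I_j$ and use it as the background. Apply \eqref{eq:transfer} to the truncations of $W_j$, with $b=b_j$, $t=e^{-\sqrt M}$, $r=\lceil M^{1/3}\rceil$ and $d=22Jm$. Since $m\le\sqrt M$ and $M$ is large, all hypotheses of Theorems~\ref{thm:matrix} and~\ref{thm:shell} hold. Moreover $\dim U<1$, so $U=0$. Except with probability $me^{-cJ}+2t\le1/M$, \eqref{eq:transfer} and \eqref{eq:truncate} give
\[
\|A^b\|_1\ge\bigl(\tfrac12\tau^{10J}-Ce^{-M}\bigr)\|A_n\|_R,\qquad\|A^b\|_{R_{j-1}}\le CP\|A_n\|_R\qquad(A\in W_j).
\]
As $\tau^{10J}\ge e^{-C\lambda^2\sqrt M}$, it follows that $\|A^b\|_{R_{j-1}}\le e^{M/2}\|A^b\|_1$. By \eqref{eq:compose}, this is the event $\mathcal I_{j-1}$. Hence $\mathcal I_i\setminus\mathcal I_{i-1}$ has probability at most $2^{-i}$ whenever $2^i\ge m^2$.

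By analyticity, $\|\cdot\|_1$ is a norm on the finite-dimensional space $W$. Also $\sup|A^{V_i}-A|\le C\|V_i\|\sup|A|$, and $\|V_i\|$ tends to zero uniformly. So $\mathcal I_i$ holds surely for all $i$ beyond an index depending on $W$. Summing $2^{-i}$ over $i>j$ finishes the proof.
\end{proof}

\subsection{Visibility near the diagonal}

Let $m$ be a large power of two, and use \eqref{eq:parameters} with $M=2^j=m^2$. In place of $b_j$ we put on $\Omega_j$ a stronger layer $b$, independent of $V_j$, with amplitude $t$ given by
\begin{equation}\label{eq:final}
r=\lceil m^{1/4}\lambda^2\rceil,\qquad t=e^{-r\lambda^6}.
\end{equation}
Set $V_*=V_j+b$, $B_*=B_{R-40h}$ and $\Omega_*=B_*\setminus\overline B_{1/2}$. The exponent $1/4$ arises here: Theorem~\ref{thm:matrix} needs about $\sqrt m$ rows, and the harmonics of degree at most $r$ supply about $r^2$.

\begin{theorem}[Diagonal lower bound]\label{thm:diagonal}
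If $\dim W\le m$, then with probability at least $3/4$,
\begin{equation}\label{eq:diagonal}
[A^{V_*}]_{\Omega_*}\ge e^{-r\lambda^{11}}\sup_{B_*\times B_*}|A^{V_*}|\qquad\text{for all }A\in W .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:degree}, we may discard probability $m^{-2}$ and fix the background $V_j$ in $\mathcal I_j$. Apply \eqref{eq:transfer} to the truncations of $W_j$, with $d=\lceil\sqrt m\rceil$ and $\tau=t^{38}$. This gives a space $U\subset\mathcal S_n$, independent of $b$, with $\dim U\le K$. The estimate fails with a probability that tends to zero as $m\to\infty$.

We first show that $T_bU$ satisfies the hypothesis of Lemma~\ref{lem:lowrank}. Add $\tau\Xi$ to a fixed matrix with $K$ rows and at most $K$ columns. A given column then lies within $\sqrt K\tau^2$ of the span of the others with probability at most $K\tau^2$. The least singular value is therefore at least $\tau^2$ except with probability $K^2\tau^2$. By Theorem~\ref{thm:shell},
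\[
|\Phi_{x_0}(b)u|\ge\tau^2\|u\|_R\qquad(u\in U)
\]
except with probability $2t$. Discarding probability $CP^3t$, we have this for all $x_0$ in an $h/8$-net of $\Omega_*^\circ$. Consequently,
\begin{equation}\label{eq:Uvisible}
\sup_{B(y,h/4)}|T_bu|\ge P^{-Cr}\tau^2\|u\|_R\ge\tau^3\sup_{\Omega_*}|T_bu|\qquad(u\in U,\ y\in\Omega_*^\circ).
\end{equation}

Suppose that \eqref{eq:transfer} and \eqref{eq:Uvisible} hold but \eqref{eq:diagonal} fails. By \eqref{eq:truncate}, there is $A\in W_j$ with
\[
\|A_n\|_R=1,\qquad\eta:=[A_n^b]_{\Omega_*}\le e^{-r\lambda^{11}/2}.
\]
The function $A_n^b$ is a kernel on $B_{3/2}$ bounded by $CP$. Apply \eqref{eq:PS} in each variable in turn, starting from a ball $B(y,h)$ with $|y|=3/4$. This gives
\[
\|A_n^b\|_1\le P^C\eta^{c/\lambda^2}\le e^{-cr\lambda^9}\le\tau^{11J}.
\]
By \eqref{eq:transfer}, some $A'\in\mathcal K(U)\cap(\mathcal S_n\otimes\mathcal S_n)$ satisfies $\|A_n-A'\|_R\le2\tau^J$. Since $(A')^b\in\mathcal K(T_bU)$, Lemma~\ref{lem:lowrank} yields
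\[
\sup_{\Omega_*^\circ\times\Omega_*^\circ}|(A')^b|\le P^C\tau^{-6}(\eta+\tau^J)\le\tau .
\]
On the other hand, $|(A')^b-A'|\le CPt$ on $B_R\times B_R$, and the supremum of $|A'|$ over $\Omega_*^\circ\times\Omega_*^\circ$ is at least $c\|A'\|_{R-50h}\ge c$. This is a contradiction for large $m$. The discarded events have total probability at most $1/4$.
\end{proof}

\section{Application to inverse medium scattering}\label{sec:application}

\subsection{Lower bound for every linear encoder}

It remains to place a perturbation inside the shells. We use Mandache's construction \cite{Man01}. Let $\varphi$ be the azimuthal angle, and fix a nonzero axisymmetric $\psi\in C_c^\infty(B_{1/8})$ that vanishes near the axis. For integers $L\ge1$ put $a_L=cL^{-s}\psi e^{iL\varphi}$, with $c$ so small that $\|a_L\|\le c_0/4$ for all $L$.

\begin{lemma}[An almost invisible core]\label{lem:core}
If $V$ vanishes on $B_{1/2}$ and $A$ is a kernel on $B_{1/2}$, then $|F_A^V(a_L)|\le C2^{-L}\sup|A|$.
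\end{lemma}

\begin{proof}
Write $a=a_L$. We have $T_a=(I-\Gamma a)^{-1}T'$, where $T'=I+(G_V-\Gamma)aT_a$ maps bounded solutions in $B_{1/2}$ to bounded solutions. Thus $A'=(I\otimes T')A$ is a kernel on $B_{1/2}$ with $|A'_{\alpha\beta}|\le C2^{|\alpha|+|\beta|}\sup|A|$, and
\[
F_A^V(a)=\sum_{\alpha,\beta}A'_{\alpha\beta}\int e_\alpha\,a\,(I-\Gamma a)^{-1}e_\beta .
\]
The operator $\Gamma$ preserves the azimuthal frequency, and each factor $a$ raises it by $L$. Hence the integral vanishes unless $|\alpha|+|\beta|\ge L$. Since $|e_\alpha|\le C(1+|\alpha|)8^{-|\alpha|}$ on $B_{1/8}$, summation gives the claim.
\end{proof}

\begin{theorem}[Lower bound under a fixed prior]\label{thm:main}
There are a compactly supported Borel probability measure $\nu$ on $\mathcal Q$ and a constant $c>0$, both depending only on $k,s,C_q$, with the following property. For every $m\ge2$, every linear encoder $\mathcal E$ of rank $m$, and every Borel map $\mathcal D:\RR^m\to L^2(B_1)$,
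\[
\left(\int_{\mathcal Q}\|\mathcal D(\mathcal Eu_q^\infty)-q\|_{L^2(B_1)}^2\,d\nu(q)\right)^{1/2}\ge c\,m^{-s/4}(\log m)^{-17s-1}.
\]
\end{theorem}

\begin{proof}
First let $m$ be a large power of two, and keep the notation of \eqref{eq:final}. Let $b_*$ be a layer on $\Omega_*$ of amplitude $t_*=e^{-2r\lambda^{14}}$, and let $\theta$ be uniform on $\{0,1\}$, with $V_*,b_*,\theta$ independent. Put
\[
L=\lceil r\lambda^{15}\rceil\asymp m^{1/4}(\log m)^{17},
\]
and let $\nu_m$ be the law of the contrast \eqref{eq:qV} with $V=V_*+b_*+\theta a_L$. This law does not depend on the encoder.

Given $\mathcal E$, let $W$ be as in \eqref{eq:W}, and fix $V_*$ satisfying \eqref{eq:diagonal}. Let $A_1,\dots,A_D$ be an Auerbach basis, for the supremum norm, of the restrictions to $B_*\times B_*$ of the kernels $A^{V_*}$, $A\in W$. Put $F=(F_{A_i}^{V_*})_{i\le D}$. By \eqref{eq:compose} and \eqref{eq:W}, the encoded data are an affine function of $F(b_*+\theta a_L)$. If $D=0$, they are constant. Otherwise \eqref{eq:visible} holds on $\Omega_*$ with $\Lambda=2r\lambda^{11}$. For every potential $b'$ supported in $\overline\Omega_*$ with $\|b'\|<c_0/4$, \eqref{eq:compose} and Lemma~\ref{lem:core} give
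\[
|F(b'+a_L)-F(b')|\le C\sqrt m\,2^{-L}\le t_*^{37}.
\]
Theorem~\ref{thm:noise}, with $f=F(\cdot+a_L)$, shows that $\TV(F(b_*+a_L),F(b_*))\le t_*$. Averaging over $V_*$ and using Theorem~\ref{thm:diagonal}, we find that the laws of $\mathcal Eu_q^\infty$ given $\theta=0$ and given $\theta=1$ are at distance at most $1/4+t_*\le1/2$. Every test for $\theta$ based on the encoded data therefore errs with probability at least $1/4$.

On $B_{r_0/8}$ the contrast equals one of two deterministic functions, according to the value of $\theta$. Their $L^2$ distance is $cL^{-s}$. Apply the preceding bound to the test that selects the function nearer to $\mathcal D(\mathcal Eu_q^\infty)$. We obtain
\[
\int\|\mathcal D(\mathcal Eu_q^\infty)-q\|_{L^2}^2\,d\nu_m(q)\ge cL^{-2s}.
\]

Finally, let $\nu$ be the normalized mixture $\sum_{i\ge i_0}i^{-2}\nu_{2^i}$, with $i_0$ large. It is carried by the set of $q\in\mathcal Q$ supported in $\supp q_*$, which is compact because $s>3/2$. For general $m$, choose the least $i\ge i_0$ with $2^i\ge m$. The component $\nu_{2^i}$ has weight at least $c(\log m)^{-2}$, and the result follows.
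\end{proof}

\begin{remark}
Since $\nu$ is fixed first, the theorem covers the principal-component encoder of the induced data distribution. By Fubini's theorem it also covers encoders and decoders that are random, or learned from training data independent of $q$. It applies in particular when $\mathcal E$ is the first affine layer of a network acting on an arbitrarily fine sampling of $u_q^\infty$, in which case $m$ is the width of that layer.
\end{remark}

\subsection{Optimal DeepONet error}

Let $\mathcal E_L$ record the spherical-harmonic coefficients of degree at most $L$ in each variable. Its rank is $2(L+1)^4$.

\begin{theorem}[Accuracy of the spectral encoder]\label{thm:upper}
If $L\ge1$, $q_1,q_2\in\mathcal Q$ and $|\mathcal E_Lu_{q_1}^\infty-\mathcal E_Lu_{q_2}^\infty|\le L^{-3L}$, then $\|q_1-q_2\|_{L^2}\le CL^{-s}$.
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. The two bounds together determine the dependence of the DeepONet error on both ranks.

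\begin{theorem}[Optimal encoder and reconstruction ranks]\label{thm:deeponet}
Let $e(m,p)$ be the infimum of $\sup_{q\in\mathcal Q}\|\mathcal R\mathcal A\mathcal Eu_q^\infty-q\|_{L^2}$ over all DeepONets of ranks $(m,p)$. For $m\ge2$ and $p\ge1$,
\[
c\bigl(m^{-s/4}(\log m)^{-17s-1}+p^{-s/3}\bigr)\le e(m,p)\le C\bigl(m^{-s/4}+p^{-s/3}\bigr).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives the first term on the left. For the second, take $p+2$ disjoint real bumps of width $cp^{-1/3}$. The class $\mathcal Q$ contains the $L^2$ ball of radius $cp^{-s/3}$ in their real span. Some point on the boundary of this ball is orthogonal, for the real inner product, to the range of $\mathcal R$.

For the upper bound we may assume that $m$ and $p$ are large. Take $\mathcal E=\mathcal E_L$ with $L\asymp m^{1/4}$. Cover the closure of the bounded set $\{\mathcal E_Lu_q^\infty:q\in\mathcal Q\}$ by finitely many open balls of radius $L^{-3L}$ with centers $\mathcal E_Lu_{q_i}^\infty$, and let $\rho_i$ be a subordinate partition of unity. By Theorem~\ref{thm:upper}, $\sum\rho_i(\mathcal E_Lu_q^\infty)q_i$ is within $CL^{-s}$ of $q$. Projection onto the polynomials of degree at most $cp^{1/3}$ adds an error $Cp^{-s/3}$ by Jackson's inequality. The resulting coefficients are continuous functions on a compact set, so a ReLU network approximates them uniformly to any accuracy.
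\end{proof}

\begin{remark}\label{rem:born}
In the Born approximation the data are a multiple of $\widehat q(k(\hat x-\omega))$. Choose a point at which $(\hat x,\omega)\mapsto k(\hat x-\omega)$ is a submersion, and let $\eta_0$ be its image. The moments $\int q\,e^{-i\eta_0\cdot x}x^\beta\,dx$ of order at most $n$ then form a linear encoder of rank $O(n^3)$. By Jackson's inequality they determine $q$ within $Cn^{-s}$. The Born rate is thus $m^{-s/3}$, and the loss in Theorem~\ref{thm:main} is caused by multiple scattering.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For three-dimensional inverse medium scattering, the best error obtainable from $m$ linear features of the far-field pattern is $m^{-s/4}$ up to a logarithmic factor. The numerator $\hat s$ in the bound of \cite{WLL26} can be raised to $s$. The denominator $4$ cannot be lowered, even with exact data and an encoder fitted to the prior.

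The power of the logarithm has not been optimized. The lower bound uses complex contrasts with a fixed, arbitrarily small absorption, so it does not cover the real-valued class treated, with noise, in \cite{WL26}. The prior is specially constructed, and particular priors may allow faster rates. Encoders that choose each functional after seeing the values of the previous ones are not covered.

\appendix
\section{Proof of the upper bound}\label{app:upper}

We use complex geometrical optics solutions as in \cite{SU87,HH01}. The summation of the remainders, which gives the full exponent $s$, follows \cite[Lemma 3.3]{WL26}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work in the original variables and may assume that $L$ is large. Let $\Gamma_k$ be the outgoing free resolvent, and put $\mathcal B_q(v,v')=\int v\,q\,(I-k^2\Gamma_kq)^{-1}v'$. These forms are symmetric. They are uniformly bounded on $C(\overline B_1)$, because the uniform closure of $\mathcal Q$ is compact and the Lippmann--Schwinger equation is uniquely solvable on it. By the Funk--Hecke formula, the values of $\mathcal B_q$ on pairs of waves $j_{|\alpha|}(k|x|)Y_\alpha$ are, up to factors of constant modulus, the spherical-harmonic coefficients of $u_q^\infty$.

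Let $u_i$ be bounded solutions of $\Delta u_i+k^2(1+q_i)u_i=0$ in $B_5$, and put $f=q_1-q_2$. The functions $v_i=u_i-k^2\Gamma_k(q_iu_i)$ solve the free equation in $B_5$, and
\[
\int fu_1u_2=(\mathcal B_{q_1}-\mathcal B_{q_2})(v_1,v_2).
\]
Expand $v_i$ in the above waves. By orthogonality in $L^2(B_5)$ and the asymptotics of $j_l$, the part of degree $l$ is at most $C3^{-l}\sup_{B_5}|u_i|$ on $B_1$, and its coefficients are at most $(C(l+1))^{l+1}\sup_{B_5}|u_i|$. Splitting at degree $L$ gives
\begin{equation}\label{eq:alessandrini}
\Bigl|\int fu_1u_2\Bigr|\le C\bigl(3^{-L}+L^4(CL)^{2L+2}L^{-3L}\bigr)\sup_{B_5}|u_1|\sup_{B_5}|u_2|
\le C2^{-L}\sup_{B_5}|u_1|\sup_{B_5}|u_2| .
\end{equation}

Put $T=L/20$. For $\eta\in\RR^3$ with $|\eta|\le T$, choose orthonormal vectors $e,e'$ perpendicular to $\eta$ and set
\[
\zeta_{1,2}=-\eta/2\pm\Bigl(iTe+\sqrt{k^2+T^2-|\eta|^2/4}\;e'\Bigr),
\]
so that $\zeta_j\cdot\zeta_j=k^2$. On a suitably oriented cube containing $B_6$, the operator $\Delta+2i\zeta_j\cdot\nabla$ has a right inverse that is a Fourier multiplier bounded by $C/T$ on a shifted lattice \cite{Hah96}. Multiplication by $q_j$ is bounded on the associated Sobolev space of order $s>3/2$. A Neumann series gives solutions $u_j=e^{i\zeta_j\cdot x}(1+\psi_j)$ with $\|\psi_j\|_{H^s(B_5)}\le C/T$. On $B_1$ we thus have $u_1u_2=e^{-i\eta\cdot x}(1+\rho_\eta)$, where $\|\rho_\eta\|_{H^s(\RR^3)}\le C/T$. By \eqref{eq:alessandrini} and Cauchy--Schwarz,
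\[
|\widehat f(\eta)|\le Ce^{10T}2^{-L}+\frac CT\left(\int|\widehat f(\eta-\eta')|^2(1+|\eta'|^2)^{-s}\,d\eta'\right)^{1/2}.
\]
Square this, integrate over $|\eta|\le T$, and use the $H^s$ bound for $|\eta|>T$. Since $2s>3$, we get
\[
\|f\|_{L^2}\le CT^{3/2}e^{L/2}2^{-L}+CT^{-1}\|f\|_{L^2}+CT^{-s}.
\]
The first term is exponentially small, and the second is absorbed for large $L$.
\end{proof}

\end{document}
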